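\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Critics for Adversarial Generative Models:\\ The Price of the Discrimination--Generalization Tradeoff}
\author{Claude}
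\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critic of a GAN must be rich enough to detect a wrong generator and small enough to generalize. We determine how much this tradeoff costs in comparison with the best possible estimator. For every symmetric convex model, more generally for every norm ball of bounded densities, and for every integral probability metric, we construct a critic family whose GAN attains the minimax risk within a factor $O(\log n)$. The same critics give a two-sided risk certificate of the same accuracy, valid simultaneously for all generators. We then prove that the factor $\log n$ is exact: on some symmetric models, no critic family achieves a better tradeoff. For general convex models of bounded densities, the best tradeoff equals, within a factor $O(\log n)$, the minimax risk of the symmetrized model, and it can exceed the minimax risk of the model itself by a power of $n$. Both lower bounds remain true when the critic is allowed to depend on the generator.
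\end{abstract}

\section{Introduction}

Generative Adversarial Networks (GANs) \citep{goodfellow,wgan} fit a distribution by matching the averages that a family of critics takes on the training set. The data reach the generator only through these averages. The choice of the critic family therefore determines both what is learned and what can be certified about it.

\paragraph{Motivation.}
Mbacke, Clerc and Germain \citep{mbacke} ask how one can certify that a generated distribution is close to the true one, and they answer with PAC-Bayesian bounds. In their bounds, the distance being certified and the distance measured on the sample are defined by the same critics. If these are all the $1$-Lipschitz functions on $[0,1]^d$, $d\ge3$, and the data have a bounded density, the empirical term is at least of order $n^{-1/d}$ even for a perfect generator, however smooth the data are. If the family is small, the empirical term is small, but the certified distance may be too weak to be informative. This is the dilemma identified by Arora et al.\ \citep{arora}.

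A way out is to fix the loss of interest and then design the critic using what is known about the data. This has been done case by case. We address the general question: \emph{is there always a critic that discriminates and generalizes well enough to match the best estimator of any kind?}

\subsection{Notations and Preliminaries}

We write $Pf=\int f\,dP$. A family $\cF$ of bounded measurable functions on a space $\cX$ defines the integral probability metric (IPM)
\[
d_\cF(P,Q)=\sup_{f\in\cF}|Pf-Qf|.
\]
The bound on $f$ need not be uniform over $\cF$. Examples are the total variation distance, the Wasserstein distance $W_1$ on a bounded space, maximum mean discrepancies with bounded kernels, and the $L^p$ distances between densities. We may always assume $\cF=-\cF$. The letters $c,C$ denote positive absolute constants whose values may change, and $|\cdot|$ denotes a Euclidean or Hilbert norm. Expectations of non-measurable quantities are outer expectations.

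\paragraph{Generative Adversarial Networks.}
We observe $n\ge2$ iid samples from an unknown $P^*$, with empirical measure $P_n^*$. The distribution $P^*$ belongs to a known set $\cP$, the \emph{model}. The \emph{loss} is an IPM $d_\cF$ for which $\cP$ has finite diameter. Given generators $g\in\cG$ with distributions $P^g$, and a countable \emph{critic family} $\cH$ of bounded measurable functions, the GAN solves
\begin{equation}\label{eq-gan}
\min_{g\in\cG} d_\cH(P_n^*,P^g).
\end{equation}
The family $\cF$ is part of the problem, whereas $\cH$ is ours to choose.

\paragraph{Generalization.}
The \emph{discrimination error} and the \emph{generalization error} of $\cH$ are
\[
\Delta(\cH)=\sup_{P,Q\in\cP}\big[d_\cF(P,Q)-d_\cH(P,Q)\big],
\qquad
w_n(\cH)=\sup_{P^*\in\cP}\E\, d_\cH(P_n^*,P^*).
\]
When the generators range over $\cP$, the triangle inequality bounds the risk of \eqref{eq-gan} by $\Delta(\cH)+2w_n(\cH)$. We compare the best tradeoff with the minimax risk:
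\[
T_n(\cP)=\inf_\cH\big[\Delta(\cH)+w_n(\cH)\big],
\qquad
R_n(\cP)=\inf_{\hat P}\sup_{P^*\in\cP}\E\, d_\cF(\hat P,P^*).
\]
The second infimum is over all estimators.

\subsection{Related Works}

Following \citep{arora}, the tradeoff was studied by Zhang et al.\ \citep{zhang}. Bai, Ma and Risteski \citep{bai} proposed adapting the critic to the generator class, and obtained polynomial sample complexity for several parametric classes. Minimax optimal GANs are known when both the model and the loss are Sobolev or Besov balls \citep{liang,singh,uppal}. Those proofs use a basis in which both balls have a simple description. Our construction assumes no relation between the model and the loss. Optimal rates are also known for distributions on unknown manifolds \citep{tang,stephanovitch}. These models are not convex, and our results do not contain theirs. Our certificate has the form used by Tang and Yang \citep{tang}, in which each mean $P^*f$ is replaced by a regularized estimate.

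In statistics, \eqref{eq-gan} is a minimum distance estimator. Yatracos \citep{yatracos} selects test functions from a net of the model, and Baraud \citep{baraud} builds estimators for general losses from pairwise tests. Hu, Peale and Reingold \citep{hu} show that global entropy determines the sample complexity of a related learning problem with arbitrary distinguishers, up to factors polynomial in the inverse accuracy. For Hellinger and $L^2$ losses, minimax rates are governed by metric entropy in its local or global form \citep{lecam,birge,yang,neykov,shrotriya}. For a single linear functional on a convex model, affine estimators are nearly minimax \citep{donoholiu,donoho}.

The closest earlier result is due to Juditsky and Nemirovski \citep{jn}. Their polyhedral estimate is an analogue of \eqref{eq-gan}. They prove that it is optimal up to logarithms under Gaussian noise, when the signal set and the dual unit ball of the loss are ellitopes or spectratopes. Their estimate is efficiently computable and ours need not be, but we allow every symmetric convex set and every seminorm. Our upper bound applies Yatracos' selection locally, at every scale of a chaining argument \citep{talagrand}, and balances bias and variance at each scale as in \citep{donoho}.

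Separations between learnability and uniform convergence are known in supervised learning and stochastic optimization \citep{shalev,nagarajan}. Our lower bounds are in the same spirit, but they hold after optimizing over the family on which uniform convergence is required. The first one uses the classical fact that a signal can be detected long before it can be estimated \citep{ingster}.

\subsection{Our Contributions}

First, we show that for every convex model of bounded densities and every IPM, $T_n$ is within a factor $O(\log n)$ of the minimax risk of the symmetrized model (Theorem~\ref{thm-upper}). On norm balls, this gives nearly minimax GANs and nearly optimal certificates for all losses (Corollary~\ref{cor-gan}). Second, we prove a matching lower bound (Theorem~\ref{thm-log}), so that
\begin{equation}\label{eq-price}
\sup_{\cP\text{ symmetric convex},\ \cF}\ \frac{T_n(\cP)}{R_n(\cP)}=\Theta(\log n).
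\end{equation}
Third, we show that without symmetry the ratio can be a power of $n$ (Theorem~\ref{thm-poly}). Both lower bounds apply to a class of objectives much larger than \eqref{eq-gan}. To the best of our knowledge, none of these three results was known. They concern statistical accuracy, and we make no claim about running time.

\section{Minimax Theory and Adversarial Objectives}

The following definition isolates two properties of the GAN objective, which are all that our lower bounds use.

\begin{definition}[Adversarial objective]\label{def-obj}
An \emph{adversarial objective} is a function $\Psi(\mu,P)\in[0,\infty]$, defined for probability measures $\mu$ and for $P\in\cP$, that is convex in $\mu$ and satisfies
\begin{equation}\label{eq-disc}
d_\cF(P,Q)\le\Psi(\mu,P)+\Psi(\mu,Q)\qquad\text{for all $\mu$ and all $P,Q\in\cP$.}
\end{equation}
We set $V_n(\cP)=\inf_\Psi\sup_{P^*\in\cP}\E\,\Psi(P_n^*,P^*)$.
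\end{definition}

Convexity holds for any supremum of affine functions of $\mu$, even if the critics and their penalties depend on $P$. Condition \eqref{eq-disc} says that two distributions which fit the same data are close. One example is $d_\cH(\mu,P)+\Delta(\cH)/2$. Another is the empirical risk of \citep{mbacke} plus any nonnegative penalty on $P$. A third is
\[
\Psi(\mu,P)=\sup_{Q\in\cP}\big[\mu\, t_{P,Q}+d_\cF(P,Q)\big]
\]
for any bounded test functions with $t_{P,Q}=-t_{Q,P}$. This is the quantity that one controls when analyzing a tournament of pairwise tests, or an empirical risk minimizer through its basic inequality.

\begin{proposition}\label{prop-basic}
We have $R_n\le2V_n\le2T_n$. If $\cP$ is convex and $0<w_n(\cH)<\infty$, then
\[
\sup\{d_\cF(P,Q):P,Q\in\cP,\ d_\cH(P,Q)\le w_n(\cH)\}\ \ge\ T_n/2 .
\]
\end{proposition}

Thus $T_n$ does not depend on a choice of normalization. For every critic family, there are distributions at distance of order at least $T_n$ that the critics separate by no more than their own sampling error. The short proof is in Section~\ref{sec-prelim}.

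We use Fano's inequality in the following form.

\begin{theorem}[Fano]\label{thm-fano}
Let $M\ge2$, and let $Q_0,\dots,Q_M$ be probability measures with $\KL(Q_i\|Q_0)\le(\log M)/8$. For any disjoint events $A_1,\dots,A_M$, we have $\min_iQ_i(A_i)\le3/4$.
\end{theorem}

Indeed, otherwise convexity and data processing \citep{gms} would bound the divergence between the Bernoulli laws of means $3/4$ and $1/M$ by $(\log M)/8$. That divergence exceeds $0.13$ for $M=2$, and exceeds $\frac34\log M-0.57$ for $M\ge3$, which is a contradiction. It follows that if $M$ such hypotheses have pairwise losses greater than $s$, the minimax risk is greater than $s/8$.

\section{Optimal Critics for Generative Models}

We now state the main results. They concern the following models.

\begin{definition}
Let $B\ge1$. A convex model $\cP$ is \emph{$B$-bounded} if it contains a distribution $P_0$ with $dP/dP_0\le B$ for all $P\in\cP$, and if these densities form a closed subset of $L^2(P_0)$. Its \emph{symmetrization} is the model
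\[
\cP^\circ=\Big\{P_0+\frac{P-Q}{2B}:P,Q\in\cP\Big\}.
\]
We call $\cP$ \emph{$B$-balanced} if in addition $\cP^\circ\subseteq\cP$.
\end{definition}

A closed convex model that is \emph{symmetric}, meaning invariant under $P\mapsto2P_0-P$, is $2$-balanced. For any lower semicontinuous seminorm $\|\cdot\|$ on $L^2(P_0)$, possibly taking the value $\infty$, and any $B\ge3/2$, the norm ball of densities $\{p:\|p-1\|\le1,\ p\le B\}$ is $B$-balanced. This covers bounded densities with H\"older, Besov, anisotropic or mixed smoothness, with bounded variation, or with bounded kernel or Barron norm, and all intersections of such constraints.

\subsection{Critics for arbitrary losses}

\begin{theorem}\label{thm-upper}
Let $\cP$ be a $B$-bounded convex model and let $d_\cF$ be any loss. Write $R^\circ=R_n(\cP^\circ)$.
\begin{enumerate}[label=(\roman*)]
\item The optimal tradeoff satisfies
\[
\tfrac19R^\circ\le T_n(\cP)\le CBR^\circ\log n .
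\]
The upper bound is achieved by a finite family $\cH$ for which $|d_\cH-d_\cF|\le CBR^\circ\log n$ on $\cP\times\cP$. Each critic in $\cH$ is a linear combination of at most $2\lceil\log_2(3n)\rceil$ densities of the model.

\item There are critics $h_f\in\conv\cH$, indexed by $f\in\cF$, such that
\[
L_n(Q)=\sup_{f\in\cF}\big|(Q-P_0)f-P_n^*h_f\big|
\]
has the following property. For all $P^*\in\cP$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq-cert}
\big|L_n(Q)-d_\cF(P^*,Q)\big|\le CBR^\circ\log(n/\delta)
\end{equation}
simultaneously for all probability measures $Q$ at finite distance from $\cP$.
\end{enumerate}
\end{theorem}

\emph{Proof Idea.}
Let $Z_k$ be the set of perturbations of $P_0$ in $\cP^\circ$ whose $L^2$ norm is at most about $\sqrt{2^k/n}$. By Fano's inequality, $Z_k$ has a net of $2^{2^k}$ points at loss $8R^\circ$. Choose a nearly optimal test function for each point of the net, and call the resulting set $\cF_k$. Since $Z_k$ is convex, the minimax theorem shows that every $f\in\cF$ agrees on $Z_k$, up to $O(R^\circ)$, with a convex combination of elements of $\cF_k$. It is important that we use the convex hull of $\cF_k$ here: we never need a net of $\cF$ itself.

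The difference between an element of $\cF_{k+1}$ and its approximation from $\conv\cF_k$ is small on $Z_k$. A proximal step replaces it by a function that has nearly the same effect on the whole model and has $L^2$ norm $O(R^\circ\sqrt{n/2^k})$. This is small enough for a union bound over $\cF_{k+1}$. Each of the $O(\log n)$ scales therefore contributes $O(BR^\circ)$ to both errors. The details are in Section~\ref{sec-upper}. \hfill$\square$

\begin{corollary}\label{cor-gan}
Let $\cP$ be $B$-balanced and $P^*\in\cP$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item all the $P^g$ belong to $\cP$ and $\hat g$ solves \eqref{eq-gan} with the critics of Theorem~\ref{thm-upper}, or
\item the generators are arbitrary and $\hat g$ minimizes $L_n(P^g)$.
\end{enumerate}
Then
\[
\E\, d_\cF(P^*,P^{\hat g})\le\inf_{g\in\cG}d_\cF(P^*,P^g)+CB\,R_n(\cP)\log n .
\]
\end{corollary}

The certificate \eqref{eq-cert} assumes that $P^*\in\cP$, but it assumes nothing about the generator. The generator may be singular, arbitrarily complex, and trained on the same sample. No prior or complexity term appears. On balanced models the accuracy of the certificate is optimal up to $O(B\log n)$: minimizing any certificate with uniform error $\eta$ gives an estimator with error at most $2\eta$.

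The construction uses only Hilbert space geometry, so it also applies to the Gaussian sequence model.

\begin{corollary}\label{cor-gauss}
Let $K\subseteq\R^N$ be compact, convex and symmetric, with Euclidean radius at most $\rho$. Let $R$ be the minimax risk, in any seminorm, for estimating $\theta\in K$ from $Y=\theta+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$. There is a finite set $\cH\subseteq\R^N$ such that any minimizer over $K$ of $\theta\mapsto\max_{h\in\cH}|\ip{h}{Y-\theta}|$ has risk at most $CR\log(2+\rho/\sigma)$.
\end{corollary}

\subsection{The logarithm is necessary}

One might suspect that the factor $\log n$ is a loss due to chaining. It is not.

\begin{theorem}\label{thm-log}
For every sufficiently large $n$, there are a symmetric convex model on a finite space, with densities in $[1/2,3/2]$, and an IPM loss such that
\[
R_n(\cP)\le C\qquad\text{and}\qquad T_n(\cP)\ge V_n(\cP)\ge c\log n .
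\]
\end{theorem}

\emph{Proof Idea.}
The loss is a maximum, over the paths of a tree of depth of order $\log n$, of a sum with one term per level. Sampling noise is correlated with some path at every level, and its conditional mean given that path belongs to the model. By Jensen's inequality, a convex objective cannot tell this signal from noise.

An estimator can do better by using quadratic statistics. The test function of level $\ell$ lies in a nested sequence of subspaces determined by the earlier nodes of the path. A real signal of size $\tau$ at level $\ell$ puts detectable energy into these subspaces. This narrows down the first $\ell-O(\log(2/\tau))$ nodes to a short list. Along the listed nodes the signal is easy to estimate, and after a path leaves them its terms decay geometrically. See Section~\ref{sec-log}. \hfill$\square$

\medskip
Theorems~\ref{thm-upper} and~\ref{thm-log} together prove \eqref{eq-price}.

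\subsection{Models without symmetry}

Theorem~\ref{thm-upper} shows that a fixed critic family pays for the symmetrized model. It is natural to hope that critics depending on the generator could exploit one-sided constraints and match the minimax risk on every convex model. The next result rules this out for all objectives in Definition~\ref{def-obj}.

\begin{theorem}\label{thm-poly}
For every sufficiently large $n$, there are a convex model on a finite space, with densities in $[1/2,3/2]$, and a maximum mean discrepancy loss such that $V_n(\cP)>0$ and
\[
T_n(\cP)\ge V_n(\cP)\ge c\,n^{1/48}R_n(\cP).
\]
\end{theorem}

\emph{Proof Idea.}
The parameter consists of a vector $v$, observed with much noise, and a matrix $W\succeq vv^\top$, observed with little noise. Projecting the noisy vector on the leading eigenvectors of the noisy matrix estimates $v$ well. Now take nearby unit vectors $x$ and $x'$. Because the sphere is curved, the two distant parameters $(xx^\top,x)$ and $(x'x'^\top,-x')$ can be moved to a common point by centered perturbations that are weaker than the sampling noise. A convex objective must accept both parameters at that point. See Section~\ref{sec-poly}. We have not optimized the exponent. \hfill$\square$

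\subsection{Rate of convergence}

On a balanced model, Corollary~\ref{cor-gan} turns a rate proved for any estimator into a rate for a GAN and for a certificate, at the cost of one logarithm. The proof gives a finer bound. Let $s_k$ be the supremum, over sets of $2^{2^k}$ points of $Z_k$, of their smallest pairwise loss. Then
\begin{equation}\label{eq-profile}
\tfrac18\max_ks_k\le R_n(\cP^\circ)
\qquad\text{and}\qquad
T_n(\cP)\le CB\sum_{k=0}^{\lceil\log_2(3n)\rceil}s_k .
\end{equation}
The logarithm therefore disappears whenever $s_k$ decays geometrically away from its maximum.

\section{Conclusion and Future Works}

On symmetric convex models, requiring a critic both to discriminate and to generalize costs a factor $\Theta(\log n)$ in the worst case. On general convex models it can cost a power of $n$. Three limitations suggest further work. Our critics are individually simple, but the family may contain $2^{O(n)}$ of them, and it would be useful to know when it can be searched efficiently. The upper bound does not treat non-convex or undominated models for the data. Finally, the lower bounds use models that depend on $n$, and they concern the guarantees $T_n$ and $V_n$. They do not exclude that the exact minimizer of an objective performs well for reasons that these guarantees do not capture.

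\appendix
\section{Proofs}

\subsection{Preliminaries}\label{sec-prelim}

We use the following standard inequalities; see, e.g., \citep{vershynin}. Throughout, $u>0$.
\begin{enumerate}[label=(F\arabic*)]
\item (Bernstein.) If $\|h\|_\infty\le M$ and $P^*h^2\le v$, then $|(P_n^*-P^*)h|\le\sqrt{2vu/n}+2Mu/n$ with probability at least $1-2e^{-u}$.
\item Let $\xi$ have independent centered coordinates that are subgaussian with variance proxy $4$. For a fixed vector $a$ and a fixed orthogonal projection $\Pi$ of rank $q$, each of the bounds
\[
|\ip a\xi|\le C|a|\sqrt u,\qquad \big||\Pi\xi|^2-\E|\Pi\xi|^2\big|\le C(\sqrt{qu}+u)
\]
holds with probability at least $1-2e^{-u}$. The second is the Hanson--Wright inequality. A $d\times d$ matrix with such entries has expected operator norm at most $C\sqrt d$.
\item If $a\in\R^m$ is a unit vector and $b$ is uniform on the unit sphere, then $\Pr(|\ip ab|>u)\le2e^{-mu^2/2}$.
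\item (H\"older.) $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}$. In particular, $\E|\ip a\eps|\ge|a|/\sqrt3$ when $\eps$ is a Rademacher vector, that is, a vector of independent uniform signs.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop-basic}]
If $\hat P$ minimizes $\Psi(P_n^*,\cdot)$ over $\cP$ up to $\eta>0$, then \eqref{eq-disc} gives $d_\cF(\hat P,P^*)\le2\Psi(P_n^*,P^*)+\eta$. Hence $R_n\le2V_n$. The objective $d_\cH+\Delta(\cH)/2$ shows that $V_n\le T_n$.

Now let $\omega$ exceed the supremum in the statement, and put $w=w_n(\cH)$. Moving along the segment from $P$ to $Q$ shows that $d_\cF(P,Q)\le\omega\max\{1,d_\cH(P,Q)/w\}$. Both errors of the family $(\omega/w)\cH$ are therefore at most $\omega$, and $T_n\le2\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-upper}}\label{sec-upper}

Let $Z$ be a bounded, closed, convex, symmetric subset of a real Hilbert space. Let $\cF$ be a symmetric subset of that space such that $\|z\|_\cF=\sup_{f\in\cF}\ip fz$ is finite on $Z$. Write $\|\phi\|_Z=\sup_{z\in Z}|\ip\phi z|$. Fix $J\ge1$ and radii $r_0,\dots,r_J>0$. Put $Z_k=\{z\in Z:|z|\le r_k\}$, and assume that $Z_J=Z$.

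\begin{lemma}\label{lem-critic}
Let $s_0,\dots,s_J>0$. Suppose that, for each $k$, the set $Z_k$ does not contain $2^{2^k}$ points with pairwise $\|\cdot\|_\cF$-distances greater than $s_k$. Then there are sets
\[
\cH_k\subseteq\frac{6s_k}{r_k^2}Z_k,\qquad |\cH_k|\le2^{2^{k+1}}\qquad(0\le k<J),
\]
and a set $\cH\subseteq\sum_{k<J}\conv\cH_k$ with $|\cH|\le2^{2^J}$, such that, with $\Sigma=\sum_{k=0}^Js_k$:
\begin{enumerate}[label=(\alph*)]
\item for each $f\in\cF$ there is $h_f\in\conv\cH$ with $\|f-h_f\|_Z\le3\Sigma$;
\item for each $h\in\cH$ there is $f\in\cF$ with $\|f-h\|_Z\le3\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: few test functions suffice at each scale.}
We construct sets $\cF_k$ with $|\cF_k|\le2^{2^k}$ such that
\begin{equation}\label{eq-step1}
\text{for each $f\in\cF$ there is $g\in\conv\cF_k$ with }\sup_{z\in Z_k}\ip{f-g}z\le3s_k .
\end{equation}
For $k=0$, the hypothesis and $0\in Z_0$ give $\|z\|_\cF\le s_0$ on $Z_0$. We take $\cF_0=\{0\}$.

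For $k\ge1$, let $z_1,\dots,z_M$ be a maximal subset of $Z_k$ with pairwise distances greater than $s_k$. Then $M<2^{2^k}$. Choose $f_i\in\cF$ with $\ip{f_i}{z_i}\ge\|z_i\|_\cF-s_k$, and set $\cF_k=\{f_1,\dots,f_M\}$. Each $z\in Z_k$ is within $s_k$ of some $z_i$, so for every $f\in\cF$,
\[
\ip fz\le\|z_i\|_\cF+s_k\le\ip{f_i}{z_i}+2s_k\le\ip{f_i}z+3s_k .
\]
Thus $\sup_{z\in Z_k}\min_{g\in\conv\cF_k}\ip{f-g}z\le3s_k$. The function is continuous and affine in each variable, both sets are convex, and $\conv\cF_k$ is compact. The minimax theorem gives \eqref{eq-step1}.

\emph{Step 2: the proximal step.}
Let $k<J$, and suppose that $\ip\phi z\le3s_k$ on $Z_k$. Since $Z$ is convex and contains $0$,
\[
\ip\phi z\le3s_k\max\{1,|z|/r_k\}\qquad(z\in Z).
\]
Put $\lambda=3s_k/r_k^2$, and let $z^*$ maximize the strongly concave function $\ip\phi z-\lambda|z|^2$ on $Z$. The maximum is nonnegative, so $|z^*|^2/r_k^2\le\max\{1,|z^*|/r_k\}$. Hence $z^*\in Z_k$. Set $h=2\lambda z^*$. The optimality condition is $\ip{\phi-h}{z-z^*}\le0$ for $z\in Z$, and it gives
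\[
\ip{\phi-h}z\le\ip\phi{z^*}-2\lambda|z^*|^2\le3s_k .
\]
By symmetry of $Z$, we conclude that $\|\phi-h\|_Z\le3s_k$.

\emph{Step 3: chaining.}
For $f\in\cF_{k+1}$, take $g\in\conv\cF_k$ from \eqref{eq-step1} and apply Step 2 to $\phi=f-g$. Let $\cH_k$ consist of the resulting vectors $h$. It has the required size and location.

By induction on $k$, every element of $\conv\cF_k$ is within $3\sum_{j<k}s_j$, in $\|\cdot\|_Z$, of an element of $\sum_{j<k}\conv\cH_j$. For $k=0$ both sets are $\{0\}$. For the inductive step, write $f\in\cF_{k+1}$ as $g+h+(\phi-h)$, apply the hypothesis to $g$, and then take convex combinations.

Let $\cH$ contain one such approximant for each element of $\cF_J\subseteq\cF$. This gives (b). Since $Z_J=Z$ is symmetric, \eqref{eq-step1} with $k=J$ gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
\emph{Upper bounds.}
We work in $L^2(P_0)$, using versions of the densities with values in $[0,B]$. Set
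\[
Z=\Big\{\frac{p-q}{2B}:p,q\text{ densities of members of }\cP\Big\},\qquad
r_k^2=\frac{2^k\log2}{8n},\qquad J=\lceil\log_2(3n)\rceil .
\]
The set of densities is bounded, closed and convex, hence weakly compact. So $Z$ is closed, convex and symmetric. Its elements satisfy $P_0z=0$ and $\|z\|_\infty\le1/2$. Since $r_J\ge1/2$, we have $Z_J=Z$. Also $\cP^\circ=\{(1+z)P_0:z\in Z\}$, and for $z\in Z_k$,
\[
\KL\big(((1+z)P_0)^{\otimes n}\,\|\,P_0^{\otimes n}\big)\le n|z|^2\le\tfrac18\log2^{2^k}.
\]
Theorem~\ref{thm-fano} now gives the first inequality of \eqref{eq-profile}. It also shows that the packing hypothesis of Lemma~\ref{lem-critic} holds with $s_k=8R^\circ$. If $R^\circ=0$, then $\|\cdot\|_\cF$ vanishes on $Z_0$, hence on $Z$, and $\cH=\{0\}$ proves all the upper bounds. Otherwise, apply the lemma with any admissible $s_k>0$.

For $P,Q\in\cP$, the density of $P-Q$ lies in $2BZ$. Parts (a) and (b) of the lemma give
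\begin{equation}\label{eq-bias}
|(P-Q)(f-h_f)|\le6B\Sigma,\qquad|d_\cF(P,Q)-d_\cH(P,Q)|\le6B\Sigma .
\end{equation}
Each element of $\conv\cH_k$ is a multiple of a difference of two densities of the model. Each critic is therefore a combination of at most $2J$ densities.

For $h\in\cH_k$, we have $\|h\|_\infty\le3s_k/r_k^2$ and $P^*h^2\le B|h|^2\le36Bs_k^2/r_k^2$. Apply (F1) to each such $h$ with $u_k=2^{k+2}+\log(1/\delta)$. The total failure probability is at most $2\delta\sum_{k\ge0}(2/e^2)^{2^{k+1}}\le\delta$. Outside that event,
\begin{equation}\label{eq-dev}
d_\cH(P_n^*,P^*)\le C\sum_{k<J}s_k\Big(\sqrt{\frac{Bu_k}{2^k}}+\frac{u_k}{2^k}\Big)
\le C\sqrt B\sum_{k<J}s_k\Big(1+\frac{\log(1/\delta)}{2^k}\Big).
\end{equation}
Integrating this tail bound gives $w_n(\cH)\le C\sqrt B\,\Sigma$. With \eqref{eq-bias}, we obtain $T_n\le CB\Sigma$. Letting the $s_k$ decrease to their smallest admissible values proves the second inequality of \eqref{eq-profile}. Taking $s_k=8R^\circ$ proves the upper bounds in (i).

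Since $P_0h_f=0$, we have for every $f\in\cF$
\[
\big|(P^*-P_0)f-P_n^*h_f\big|\le|(P^*-P_0)(f-h_f)|+|(P^*-P_n^*)h_f|
\le6B\Sigma+d_\cH(P_n^*,P^*).
\]
The right-hand side thus bounds $|L_n(Q)-d_\cF(P^*,Q)|$ for all $Q$. With $s_k=8R^\circ$ in \eqref{eq-dev}, this proves (ii).

\emph{Lower bound.}
Let $\cH$ be any critic family, and write $\|\nu\|_\cH=\sup_{h\in\cH}|\nu h|$. Let $Q\in\cP^\circ$, with empirical measure $Q_n$. As $Q\le\frac32P_0$, we can write $P_0=\frac23Q+\frac13Q'$ for a probability measure $Q'$.

Draw $X_i,X_i'$ independently from this mixture, and let $b_i$ indicate that both come from its first component. Then $\E b_i=4/9$. Given $b_i=0$, the pair is exchangeable, so $\delta_{X_i}-\delta_{X_i'}$ has mean zero. Let $Y_i,Y_i'$ be iid from $Q$ and independent of the $b_i$. Repeated use of Jensen's inequality gives
\[
2n\,w_n(\cH)\ge\E\Big\|\sum_{i=1}^n(\delta_{X_i}-\delta_{X_i'})\Big\|_\cH
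\ge\E\Big\|\sum_{i=1}^nb_i(\delta_{Y_i}-\delta_{Y_i'})\Big\|_\cH
\ge\frac{4n}9\,\E\, d_\cH(Q_n,Q).
\]
The difference of two members of $\cP^\circ$ equals $(P-P')/B$ for some $P,P'\in\cP$. Hence $d_\cF\le d_\cH+\Delta(\cH)$ on $\cP^\circ\times\cP^\circ$. Approximate minimizers of $d_\cH(Q_n,\cdot)$ over $\cP^\circ$ then show that $R^\circ\le\Delta(\cH)+9w_n(\cH)$. So $R^\circ\le9T_n(\cP)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-gan}]
Since $\cP^\circ\subseteq\cP$, we have $R^\circ\le R_n(\cP)$. In both cases, the preceding proof shows that the training objective differs from $d_\cF(P^*,P^g)$ by at most $6B\Sigma+d_\cH(P_n^*,P^*)$, uniformly in $g$. The excess loss of a minimizer is at most twice this quantity. Taking expectations concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-gauss}]
Let $\cF$ be the dual unit ball of the seminorm. Take $Z=K$ and $r_k^2=\sigma^22^k(\log2)/4$, and let $J\ge1$ be minimal with $r_J\ge\rho$. For $\theta\in Z_k$, the divergence from the law at $0$ is $|\theta|^2/(2\sigma^2)\le\frac18\log2^{2^k}$. So Lemma~\ref{lem-critic} applies with $s_k=8R$, the case $R=0$ being trivial as before. The Gaussian maximal inequality gives
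\[
\E\max_{h\in\cH_k}|\ip h\xi|\le\frac{6s_k}{r_k}\,\sigma\sqrt{2\log(2|\cH_k|)}\le CR .
\]
A minimizer $\hat\theta$ satisfies $\hat\theta-\theta\in2K$. Part (a) of the lemma therefore bounds its loss by $6\Sigma+2\max_{h\in\cH}|\ip h\xi|$, whose expectation is at most $CRJ$.
\end{proof}

\subsection{From vectors to distributions}

Both lower bounds use the same embedding. Let $n\ge16N^2$ and $\cX=\{-1,1\}\times\{1,\dots,N\}$. For $\theta\in\R^N$, define
\[
P_\theta(b,j)=\frac{1+b\,\theta_j\sqrt{N/n}}{2N}.
\]
This map is affine. If $|\theta|\le2\sqrt N$, then $P_\theta$ is a probability measure whose density with respect to the uniform law $P_0$ lies in $[1/2,3/2]$. For $f\in\R^N$, the function $(b,j)\mapsto\sqrt{nN}\,bf_j$ has mean $\ip f\theta$ under $P_\theta$. Every seminorm of $\theta-\theta'$ is therefore an IPM between $P_\theta$ and $P_{\theta'}$. A Euclidean seminorm gives a maximum mean discrepancy.

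\begin{lemma}\label{lem-embed}
There are $\sigma^2\in[2,4]$ and $\gamma\in[1/3,1]$, depending only on $n$ and $N$, such that the following hold whenever $P^*=P_\theta$ and $|\theta|\le2\sqrt N$.
\begin{enumerate}[label=(\alph*)]
\item There is a statistic that coincides, outside an event of probability at most $Ne^{-2N}$, with a vector $Y=\theta+\xi$. The coordinates of $\xi$ are independent, centered and subgaussian with variance proxy $4$, and $\sum_j|\E\xi_j^2-\sigma^2|\le1$.
\item On an extension of the probability space, there is a Rademacher vector $\eps\in\R^N$ with $\E[P_n^*\mid\eps]=P_{\theta+\gamma\eps}$. Consequently, every adversarial objective satisfies
\begin{equation}\label{eq-jensen}
\Psi(P_\theta,P_\theta)\le\E\,\Psi(P_{\theta+\gamma\eps},P_\theta)\le\E\,\Psi(P_n^*,P_\theta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $j$, prepare an infinite iid sequence of signs of mean $\theta_j\sqrt{N/n}$. Generate each observation by drawing a uniform index and reading the next sign of its sequence. Let $n'=\lfloor n/(2N)\rfloor$, and let $Y_j$ be $\sqrt{n/N}$ times the average of the first $n'$ signs of sequence $j$. By Chernoff's bound, all these signs are observed except with probability $Ne^{-n/(8N)}\le Ne^{-2N}$.

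Put $\sigma^2=n/(Nn')$. Hoeffding's lemma gives the variance proxy $\sigma^2\le4$. Moreover $\E\xi_j^2=\sigma^2(1-\theta_j^2N/n)$, and $\sigma^2|\theta|^2N/n\le1$.

(b) Generate the sign of an observation with index $j$ as follows. With probability $1/2$ use a fair sign, and otherwise use a sign of mean $2\theta_j\sqrt{N/n}\in[-1,1]$. Let $D_j$ be the sum of the fair signs with index $j$. Let $\eps_j=\sign D_j$, with ties broken by independent fair coins.

By symmetry, $\eps$ is a Rademacher vector. It is independent of the indices, of the choices between the two kinds of sign, of the signs of the second kind, and of $(|D_j|)_j$. Given $\eps$, the expected mass of $P_n^*$ at index $j$ is therefore $1/N$, and its expected signed mass is $\theta_j/\sqrt{nN}+\eps_j\E|D_j|/n$. This proves the identity with $\gamma=\sqrt{N/n}\,\E|D_1|$.

With $m=n/(2N)\ge1$, we have $\E D_1^2=m$ and $\E D_1^4\le m+3m^2\le4m^2$. By (F4), $1/\sqrt8\le\gamma\le1/\sqrt2$. Finally, \eqref{eq-jensen} is Jensen's inequality.
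\end{proof}

\subsection{Proof of Theorem~\ref{thm-log}}\label{sec-log}

Let $J=\lfloor(\log_2n)/8\rfloor$. For $1\le\ell\le J$, put
\[
m_\ell=4^\ell J,\qquad N_\ell=2^{\ell-1}m_\ell,\qquad N=\sum_\ell N_\ell\le8^JJ .
\]
For large $n$ we have $n\ge256^J\ge16N^2$. Consider the tree whose nodes at depth $k\le J$ are the sequences $v=(b_1,\dots,b_k)$ with $b_i\in\{-1,1\}^{m_i}$. At depth $k\ge1$ it has at most $2^{4m_k/3}\le e^{m_k}$ nodes.

\begin{lemma}\label{lem-subspaces}
For every $\ell\le J$ and every node $v$ of depth $k<\ell$, one can choose a subspace $E_v^\ell\subseteq\R^{N_\ell}$ of dimension $2^{\ell-1-k}m_\ell$, with orthogonal projection $\Pi_v^\ell$, so that the following hold. The subspace of a child is contained in that of its parent. If two distinct nodes $v,v'$ of depth $k$ have their last common ancestor at depth $k-j$, then
\[
\|\Pi_v^\ell\Pi_{v'}^\ell\|_{\rm op}\le8\cdot2^{-j/2}.
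\]
\end{lemma}

\begin{proof}
Fix $\ell$. Give the whole space to the root. Independently for each child, choose a uniformly random subspace of half the dimension inside the subspace of its parent.

Condition on the subspace of the last common ancestor of $v$ and $v'$. Then $E_v^\ell$ and $E_{v'}^\ell$ are independent uniform subspaces of some dimension $q\ge m_\ell$ in a space of dimension $2^jq$. Represent them as images of $\R^q$ under independent uniform isometries $U,U'$. The norm $\|U^\top U'\|_{\rm op}$ is at most twice the maximum of $|\ip{Ua}{U'a'}|$ over $a,a'$ in a $1/4$-net of the unit sphere, and such a net can be chosen with at most $9^q$ points. By (F3), the required bound fails with probability at most $2\cdot81^qe^{-8q}\le2e^{-3m_\ell}$. There are at most $\ell e^{m_\ell/2}$ pairs, so a union bound concludes the proof.
\end{proof}

\paragraph{The model and the loss.}
Write $\theta=(\theta_1,\dots,\theta_J)$ in blocks $\theta_\ell\in\R^{N_\ell}$. The model is $\{P_\theta:\theta\in K\}$, where
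\[
K=\{\theta:|\theta_\ell|^2\le4m_\ell\text{ for all }\ell\}.
\]
This set is convex, symmetric, and contained in the ball of radius $2\sqrt N$. For a node $v$ of depth $\ell-1$, fix a linear isometry $U_v$ from $\R^{m_\ell}$ onto $E_v^\ell$. To its child $(v,b)$ attach the vector
\[
f_{(v,b)}=U_vb/m_\ell\in E_v^\ell,\qquad|f_{(v,b)}|=m_\ell^{-1/2}.
\]
The loss is given by the seminorm
\[
\|\theta\|=\max_{(v_1,\dots,v_J)}\Big|\sum_{\ell=1}^J\ip{f_{v_\ell}}{\theta_\ell}\Big|,
\]
where the maximum is over paths from the root $v_0$ to a leaf. The diameter of $K$ is at most $4J$. Theorem~\ref{thm-log} follows from the next two lemmas.

\begin{lemma}
For large $n$, we have $V_n\ge J/12$.
\end{lemma}

\begin{proof}
Let $\eps=(\eps_1,\dots,\eps_J)$ be a Rademacher vector, written in blocks. Define a random path by $v_\ell=(v_{\ell-1},b_\ell)$, where $b_\ell=\sign(U_{v_{\ell-1}}^\top\eps_\ell)$ and $\sign0=1$. Put
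\[
A_\ell=\ip{f_{v_\ell}}{\eps_\ell}=\|U_{v_{\ell-1}}^\top\eps_\ell\|_1/m_\ell,
\qquad \zeta=\gamma\,\E[\eps\mid v_J].
\]
The block $\eps_\ell$ is independent of $v_{\ell-1}$. Hence $\E A_\ell^2\le1$, and $\E A_\ell\ge1/\sqrt3$ by (F4).

For a fixed leaf, the event of reaching it is an intersection of independent events $\Omega_1,\dots,\Omega_J$, where $\Omega_\ell$ depends only on $\eps_\ell$. On that event, $\zeta_\ell=\gamma\,\E[\eps_\ell\mid\Omega_\ell]$. Call the leaf \emph{good} if $\Pr(\Omega_\ell)\ge e^{-2m_\ell}$ for all $\ell$. The probability of reaching a leaf that is not good is at most
\[
\sum_\ell2^{m_\ell}e^{-2m_\ell}\le Je^{-4J}.
\]
With $a=\E[\eps_\ell\mid\Omega_\ell]$, Jensen's inequality gives
\[
e^{|a|^2}\le\E[e^{\ip a{\eps_\ell}}\mid\Omega_\ell]\le e^{|a|^2/2}/\Pr(\Omega_\ell).
\]
For a good leaf it follows that $|a|^2\le4m_\ell$, so $\zeta\in K$. By the Cauchy--Schwarz inequality, for large $J$,
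\[
\E\big[\|\zeta\|\mathbf 1_{\rm good}\big]\ge\gamma\sum_\ell\E[A_\ell\mathbf 1_{\rm good}]
\ge\gamma J\Big(\frac1{\sqrt3}-\sqrt{Je^{-4J}}\Big)\ge\frac J6 .
\]

Now let $\Psi$ be an adversarial objective, and let $V=\sup_{P^*}\E\,\Psi(P_n^*,P^*)$. On good leaves, \eqref{eq-disc} with $\mu=P_\zeta$ gives
\[
\|\zeta\|\le\Psi(P_\zeta,P_0)+\Psi(P_\zeta,P_\zeta).
\]
The second term is at most $V$ by \eqref{eq-jensen}. By Jensen's inequality and \eqref{eq-jensen}, the first has expectation at most $\E\,\Psi(P_{\gamma\eps},P_0)\le V$. Thus $J/6\le2V$.
\end{proof}

\begin{lemma}
We have $R_n\le C$.
\end{lemma}

\begin{proof}
We construct an estimator with values in $K$ from the vector $Y$ of Lemma~\ref{lem-embed}(a). The exceptional event in that lemma adds at most $4JNe^{-2N}\le C$ to the risk.

\emph{Step 1: estimating energies.}
For $\ell\le J$, an integer $1\le i\le\ell/2$, and a node $v$ of depth $\ell-i$, the subspace $E_v^\ell$ has dimension $q=2^{i-1}m_\ell$. Define
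\[
W_v^\ell(\theta)=\frac{|\Pi_v^\ell\theta_\ell|^2}{m_\ell},
\qquad
\hat W_v^\ell=\frac{|\Pi_v^\ell Y_\ell|^2-\sigma^2q}{m_\ell}.
\]
We have $\big|\E|\Pi_v^\ell\xi_\ell|^2-\sigma^2q\big|\le1$. Expand the square and apply (F2) with $u=2m_{\ell-i}=2\cdot4^{-i}m_\ell$. With probability at least $1-4e^{-u}$,
\begin{equation}\label{eq-energy}
|\hat W_v^\ell-W_v^\ell(\theta)|\le\frac{C(\sqrt{qu}+u+\sqrt{m_\ell u})+1}{m_\ell}\le t_i:=C_12^{-i/2}.
\end{equation}
We fix the absolute constant $C_1\ge36$. By a union bound, \eqref{eq-energy} holds for all $\ell,i,v$ outside an event of probability $4J^2e^{-4J}$.

\emph{Step 2: marking a small subtree.}
Say that a node $v$ of depth $\ell-i$ is \emph{flagged at level $\ell$} if $\hat W_v^\ell\ge2t_i$. In that case, \emph{mark} all its ancestors of depth at most $\ell-2i$. Mark the root as well.

Assume \eqref{eq-energy}, and fix $\ell$ and $i$. Suppose that $M$ flagged nodes have distinct ancestors at depth $\ell-2i$. By Lemma~\ref{lem-subspaces}, the pairwise products of their projections have norm at most $8\cdot2^{-i/2}$. The sum of the projections has the same norm as the block Gram matrix of orthonormal bases of the subspaces, and this norm is at most $1+8M2^{-i/2}$. Each of the $M$ nodes has $W_v^\ell(\theta)\ge t_i$, and $|\theta_\ell|^2\le4m_\ell$. Therefore
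\[
MC_12^{-i/2}\le4\big(1+8M2^{-i/2}\big),
\]
which gives $M\le2^{i/2}$. Summing over $\ell$ and $i$, at most $J^22^J\le e^{3J}$ nodes are marked at each depth.

The set of marked nodes of depth $k\ge1$ depends only on the blocks $Y_\ell$ with $\ell>k$, so it is independent of $\xi_k$. Condition on those blocks. If this set has at most $e^{3J}$ elements, (F2) with $u=4J$ shows that, except with probability $2e^{-J}$,
\begin{equation}\label{eq-marked}
|\ip{f_v}{Y_k-\theta_k}|\le C_2\sqrt{J/m_k}=C_22^{-k}\quad\text{for all marked $v$ of depth $k$.}
\end{equation}
Hence \eqref{eq-energy} and \eqref{eq-marked} all hold outside an event of probability $4J^2e^{-4J}+2Je^{-J}$. That event contributes at most $C$ to the risk.

\emph{Step 3: the estimator.}
Let $\hat\theta$ be any point of $K$ that satisfies all the inequalities \eqref{eq-energy} and \eqref{eq-marked} in place of $\theta$. Take $\hat\theta=0$ if there is none. Suppose that $\theta$ itself satisfies them.

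Fix a path. Let $k$ be the depth of its first unmarked node, with $k=J+1$ if all its nodes are marked. We bound the terms $a_\ell=|\ip{f_{v_\ell}}{\hat\theta_\ell-\theta_\ell}|$.

For $\ell<k$, \eqref{eq-marked} gives $a_\ell\le2C_22^{-\ell}$. For $\ell\in\{k,k+1\}$, the definition of $K$ gives $a_\ell\le4$.

For $\ell\ge k+2$, let $i=\lfloor(\ell-k)/2\rfloor$. The node $v_{\ell-i}$ is not flagged at level $\ell$, since otherwise $v_k$ would be marked. By \eqref{eq-energy}, the function $W^\ell_{v_{\ell-i}}$ is at most $3t_i$ at both $\theta$ and $\hat\theta$. As $f_{v_\ell}\in E^\ell_{v_{\ell-1}}\subseteq E^\ell_{v_{\ell-i}}$, we get $a_\ell\le2\sqrt{3t_i}$.

Each value of $i$ occurs at most twice, so
\[
\sum_\ell a_\ell\le2C_2+8+4\sum_{i\ge1}\sqrt{3C_1}\,2^{-i/4}\le C .
\]
This holds for every path, and hence $\|\hat\theta-\theta\|\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-poly}}\label{sec-poly}

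For an integer $r$, put $d=r^6$ and $N=d^2+d$. Choose the largest $r$ with $16N^2\le n$, so that $r\ge cn^{1/24}$. Identify $\R^N$ with $\R^{d\times d}\times\R^d$, and set
\[
K=\big\{(r^4W,\ rv):W=W^\top,\ vv^\top\preceq W,\ \tr W\le1\big\}.
\]
The constraint $vv^\top\preceq W$ means that $\ip uv^2\le u^\top Wu$ for all $u$, so $K$ is convex. It is compact, contains $0$, and lies in the ball of radius $2\sqrt N$. The model is $\{P_\theta:\theta\in K\}$, and the loss is the Euclidean distance between the second blocks. The next two lemmas give $V_n\ge c\sqrt r\,R_n$, which proves the theorem.

\begin{lemma}
We have $R_n\le C\sqrt r$.
\end{lemma}

\begin{proof}
Let $Y=(Y_1,Y_2)$ be as in Lemma~\ref{lem-embed}(a). Put $\hat W=(Y_1+Y_1^\top)/(2r^4)$ and $\tau=\|\hat W-W\|_{\rm op}$. By (F2), $\E\tau\le C\sqrt d/r^4=C/r$. Let $\Pi$ project on $r$ leading eigenvectors of $\hat W$. For a unit vector $u$ orthogonal to them, Weyl's inequality and $\tr W\le1$ give
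\[
\ip uv^2\le u^\top Wu\le\lambda_{r+1}(\hat W)+\tau\le\lambda_{r+1}(W)+2\tau\le1/r+2\tau .
\]
So $|v-\Pi v|^2\le1/r+2\tau$. Since $\Pi$ is independent of $\xi_2$, we also have $\E|\Pi\xi_2|^2\le4r$. Therefore
\[
\E|\Pi Y_2-rv|\le r\sqrt{1/r+2\E\tau}+2\sqrt r\le C\sqrt r .
\]
Project $\Pi Y_2$ on the ball of radius $r$ to obtain $r\hat v$, and output $(r^4\hat v\hat v^\top,r\hat v)\in K$. The projection does not increase the loss. The exceptional event of Lemma~\ref{lem-embed}(a) adds at most $2rNe^{-2N}\le C$.
\end{proof}

\begin{lemma}
For large $n$, we have $V_n\ge r/200$.
\end{lemma}

\begin{proof}
Let $\Psi$ be an adversarial objective with $\sup_{P^*}\E\,\Psi(P_n^*,P^*)\le V$, where $0<V<\infty$. For $\theta\in K$, define
\[
A_\theta=\{a\in\R^N:P_{\theta+a}\text{ is a probability measure and }\Psi(P_{\theta+a},P_\theta)\le100V\}.
\]
This set is convex, and it contains $0$ by \eqref{eq-jensen}.

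\emph{Step 1: $A_\theta$ contains most of every small sphere.}
Let $G$ be a standard Gaussian vector in $\R^N$, and let $L=\sqrt{2\log(200N)}$. Then $\Pr(\|G\|_\infty>L)\le0.01$. Put $\bar G=(G/L)\mathbf 1\{\|G\|_\infty\le L\}$.

The vector $\bar G$ has the law of $(\beta_j\eps_j)_j$, where $\beta\in[0,1]^N$ is independent of the Rademacher vector $\eps$. Given $(\beta,\eps)$, draw independent signs $\eta_j$ of means $\beta_j$. Then $(\eta_j\eps_j)_j$ is a Rademacher vector with conditional mean $(\beta_j\eps_j)_j$. Jensen's inequality and \eqref{eq-jensen} give $\E\,\Psi(P_{\theta+\gamma\bar G},P_\theta)\le V$. By Markov's inequality,
\[
\Pr(\gamma G/L\in A_\theta)\ge0.98 .
\]
Let $E\subseteq\R^N$ be a subspace of dimension $d-1$, with projection $\Pi_E$. The vector $\Pi_EG$ is the midpoint of $G$ and its reflection in $E$, which has the same law as $G$. So $\gamma\Pi_EG/L\in A_\theta$ with probability at least $0.96$. For large $d$, we also have $|\Pi_EG|\ge\sqrt d/2$ with probability at least $0.99$. The direction of $\Pi_EG$ is uniform, and $A_\theta$ is convex and contains $0$. We conclude:
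\begin{equation}\label{eq-sphere}
\begin{gathered}
\text{for $\varrho\le\gamma\sqrt d/(2L)$, a uniform point on the sphere of radius $\varrho$ in $E$}\\
\text{belongs to $A_\theta$ with probability at least $0.95$.}
\end{gathered}
\end{equation}

\emph{Step 2: two distant parameters accept the same measure.}
Let $\alpha=r^{-3/2}$. Draw a pair of unit vectors $x,x'\in\R^d$ at angle $\alpha$, with a rotation invariant law. Define the unit tangent vectors
\[
u=\frac{x'-x\cos\alpha}{\sin\alpha},\qquad u'=\frac{x-x'\cos\alpha}{\sin\alpha}.
\]
Given $x$, the vector $u$ is uniform on the unit sphere of $x^\perp$. The same holds for $u'$ given $x'$. With $\kappa=\frac12r^4\tan\alpha$ and $\lambda=r/\tan(\alpha/2)$, put
\begin{align*}
\theta&=(r^4xx^\top,\ rx),& a&=\big(\kappa(xu^\top+ux^\top),\ -\lambda u\big),\\
\theta'&=(r^4x'x'^\top,\ -rx'),& a'&=\big(\kappa(x'u'^\top+u'x'^\top),\ \lambda u'\big).
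\end{align*}
Both $\theta$ and $\theta'$ belong to $K$. We claim that $\theta+a=\theta'+a'$. The first blocks of both sides equal
\[
\frac{r^4}{2\cos\alpha}\,(xx'^\top+x'x^\top).
\]
The second blocks differ by $r(x+x')-\lambda(u+u')$, which vanishes because $u+u'=\tan(\alpha/2)(x+x')$.

Given $x$, the map $u\mapsto a$ is a multiple of a linear isometry on $x^\perp$. So $a$ is uniform on a sphere of radius
\[
\varrho=\sqrt{2\kappa^2+\lambda^2}\le Cr^{5/2}
\]
in a subspace of dimension $d-1$. The same is true of $a'$ given $x'$. As $\sqrt d=r^3$ and $L\le C\sqrt{\log r}$, statement \eqref{eq-sphere} applies for large $r$.

It remains to choose a pair with $a\in A_\theta$ and $a'\in A_{\theta'}$. Each inclusion has conditional probability at least $0.95$, so such a pair exists if these events are measurable. The following argument avoids assuming any measurability of $\Psi$ in its second argument. For large $d$, a probability of $0.95$ forces the relevant sections of $A_\theta$ to have nonempty interior, but we only need finitely many parameters, as follows.

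Suppose that $V<r/200$. For each admissible pair, \eqref{eq-disc} shows that $a\in A_\theta$ and $a'\in A_{\theta'}$ cannot both hold, since they would give, with $\mu=P_{\theta+a}=P_{\theta'+a'}$,
\begin{equation}\label{eq-contra}
r\le r|x+x'|=d_\cF(P_\theta,P_{\theta'})\le200V .
\end{equation}
On the finite space $\cX$, there are finitely many possible empirical measures, and each has positive probability under every member of the model. Let $\psi_\theta$ be the finite vector of values of $\Psi(\cdot,P_\theta)$ at these measures. Replace $\Psi(\cdot,P_\theta)$ by the largest convex function lying below these values. This can only increase $\Psi$, it leaves $\psi_\theta$ unchanged, and the result is continuous in $(\mu,\psi_\theta)$.

Let $\Gamma$ be the closure of $\{(\theta,\psi_\theta):\theta\in K\}$. It is compact, because the probabilities of the empirical measures are bounded below on $K$. By continuity, \eqref{eq-disc} and the bound $V$ hold for all points of $\Gamma$. Choose for each $\theta$ the lexicographically smallest $\psi$ with $(\theta,\psi)\in\Gamma$. This is a Borel selection, and it defines a jointly measurable adversarial objective with the same bound $V$.

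Apply Step 1 to this objective. With probability at least $0.9$, both $a\in A_\theta$ and $a'\in A_{\theta'}$. Then \eqref{eq-contra} holds, contradicting $V<r/200$.
\end{proof}

\end{document}
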